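\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\As}{\bar{\mathcal{A}}_{\mathrm{sgn}}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\ee}{\mathrm{e}}

\title{A Short Proof for Multi-Asset Exponential Utility\\
Maximization with Jump Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Dro's theorem on exponential utility
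maximization with jump signals and correlated assets: the associated quadratic
backward stochastic differential equation (BSDE) with jumps has a unique bounded
solution, which gives the value function and an optimal strategy.

We first obtain an optimal strategy by minimizing a convex function on a Hilbert
space. We then write the solution explicitly as the optimal gain plus a multiple of
the logarithm of a martingale. The driver is not approximated, and no existence,
comparison or stability theorem for BSDEs is used, not even in the Lipschitz case.

The same proof covers asset-specific signals.
\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

This work concerns an investor with exponential utility who trades several
correlated jump-diffusion assets under position limits, and who may react to a signal
about each impending jump. In a Brownian market, Rouge and El Karoui \cite{REK} and
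Hu, Imkeller and M\"uller \cite{HIM} reduce constrained utility maximization to a
quadratic BSDE, to which the results of Kobylanski \cite{Kob} apply. Morlais
\cite{Mor} carries this program over to markets with jumps. Merton's problem with
jump signals is studied by Bank and K\"orber \cite{BK}, and the exponential case with
one asset by Abbas Turki, Dro and Kharroubi \cite{ADK}.

The multi-asset result is due to Dro \cite[Theorems 3.1 and 3.2]{Dro}. His proof
approximates the driver by truncation and inf-convolution, solves the resulting
Lipschitz equations, orders their solutions by Royer's comparison theorem \cite{Roy},
and passes to the limit with uniform estimates and the monotone stability lemma of
\cite{Mor}. Uniqueness needs a further comparison argument. The shortest earlier
treatment of an equation of this type that we know is that of Lim and Quenez
\cite[Proposition 3.1 and Remark 3.2]{LQ}, in a model without signals. They observe
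that under compact constraints the exponential of the unknown solves a Lipschitz
BSDE. They solve it by the theorem of Tang and Li \cite{TL}, attach a linear BSDE to
each strategy, and conclude by Royer's theorem and a measurable selection.

Our contribution is a proof of Dro's two theorems that needs no theory of BSDEs. The
trading gain is linear in the strategy, signals included, so an optimal gain $\hat X$
exists by convexity. For a claim $F$ and a risk aversion $\lambda$, the solution is
then
\begin{equation}\label{eq:formula}
Y_t=\hat X_t+\frac1\lambda\log\E\big[\ee^{\lambda(F-\hat X_T)}\,\big|\,\Fc_t\big].
\end{equation}
To check this, we test the optimal strategy against two competitors. The one that
stops trading bounds $Y$ from above, and the one that attains the minimum in the
driver shows that $Y$ has the right drift. Compared with the route of \cite{LQ}, the
auxiliary BSDEs disappear, together with the fixed point argument behind \cite{TL}
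and the change of measure behind \cite{Roy}. Martingale representation is applied
once, and no Lipschitz estimate on a driver is needed. In exchange we use the
convexity of the constraint set, which is a cube in \cite{Dro}.

The idea of deducing a BSDE from an optimal strategy is not new. Mania and Schweizer
\cite{MS} use it for unconstrained exponential utility in a continuous filtration,
and Nutz \cite{Nutz} for power utility in a semimartingale model. In those general
settings the optimizer comes from duality theory or is assumed to exist, and the
equation is derived by dynamic programming for a value process defined by essential
extrema. Formula \eqref{eq:formula} lets us avoid both duality and this construction.
Existence of an optimizer by convexity is the classical direct method, our second
competitor is a policy improvement step in the sense of Howard \cite{How}, and the
verification argument is the martingale optimality principle as used in \cite{HIM}.

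Section~\ref{sec:model} sets up the market and lists the facts that we quote.
Section~\ref{sec:exp} introduces the strategies and the BSDE, characterizes an
optimal strategy, and proves existence and uniqueness. Section~\ref{sec:idio} deals
with asset-specific signals.

\section{Market model}\label{sec:model}

\subsection{Probabilistic settings}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion with nonsingular correlation
matrix $\Sigma=(\rho_{ij})$, and write $|z|_\Sigma^2=z^\top\Sigma z$. Let $N$ be an
independent Poisson random measure on $[0,T]\times E$ with intensity $dt\otimes\nu$,
where $(E,\Ec)$ is a Polish space with its Borel sets and $\nu$ is finite. Put
$\Nt=N-dt\otimes\nu$. The filtration $(\Fc_t)$ is the usual augmentation of the one
generated by $W$ and $N$, and $\Pc$ is its predictable $\sigma$-field.

We write $S^\infty$ for the bounded adapted c\`adl\`ag real processes, $L^2(W)$ for
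the predictable $\R^d$-valued $Z$ with $\E\int_0^T|Z_t|^2dt<\infty$, and $L^2(\Nt)$
for the $\Pc\otimes\Ec$-measurable real $U$ with
$\E\int_0^T\!\int_E U_t^2\,d\nu\,dt<\infty$.

Besides basic stochastic calculus, we use three standard facts.
\begin{enumerate}[(A)]
\item Every square integrable martingale has the form
$M_0+\int_0^\cdot Z\cdot dW+\int_0^\cdot\!\int_E U\,d\Nt$ with $Z\in L^2(W)$ and
$U\in L^2(\Nt)$ (see \cite[Theorem III.4.34]{JS} or \cite[Lemma 2.3]{TL}).
\item A real, convex, lower semicontinuous function on a nonempty closed bounded
convex subset of a Hilbert space attains its minimum \cite[Corollary 3.23]{Bre}.
\item Let $S$ be a measurable space and $C\subset\R^d$ a nonempty compact set. If
$\varphi:S\times C\to\R$ is measurable in its first variable and continuous in its
second, then some measurable $v:S\to C$ satisfies
$\varphi(s,v(s))=\min_C\varphi(s,\cdot)$ for all $s$, and this minimum is measurable
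in $s$ \cite[Theorem 18.19]{AB}.
\end{enumerate}
The definition of the compensator gives
\begin{equation}\label{eq:atoms}
(\P\otimes dt\otimes\nu)(A)=\E\int\mathbf 1_A\,dN,\qquad A\in\Pc\otimes\Ec .
\end{equation}
Thus a $\Pc\otimes\Ec$-measurable property that holds a.s.\ at all atoms of $N$ holds
almost everywhere.

\subsection{The financial market}

The interest rate is zero, and the risky assets follow
\[
dS^i_t=S^i_{t-}\Big(\kappa_i\,dt+\sigma_i\,dW^i_t+\int_E\eta_i(e)\,\Nt(dt,de)\Big),
\qquad i=1,\dots,d,
\]
where $\kappa\in\R^d$, $\sigma_i>0$, and $\eta:E\to\R^d$ is bounded and Borel. We put
$\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and
$\tilde\kappa=\kappa-\int_E\eta\,d\nu$. The condition $\eta_i\ge-1$, which keeps
prices nonnegative, plays no role in the proofs.

\section{Exponential utility maximization}\label{sec:exp}

\subsection{Investment strategies and related wealth}

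The signal process is $G_t=\int_0^t\!\int_E\gamma\,d\Nt$, where $\gamma:E\to\R^k$ is
Borel and square integrable. Hence $\Delta G_t=\gamma(e)$ if $(t,e)$ is an atom of
$N$, and $\Delta G_t=0$ at all other times. Let $\mu=\nu\circ\gamma^{-1}$ and let $K$
be the conditional law of the mark given the signal, that is, a probability kernel
such that
\begin{equation}\label{eq:disint}
\int_E\chi(\gamma(e),e)\,\nu(de)=\int_{\R^k}\int_E\chi(g,e)\,K(g,de)\,\mu(dg)
\quad\text{for all bounded Borel }\chi .
\end{equation}
Positions lie in a compact convex set $C\subset\R^d$ containing $0$. The setting of
\cite[Section 3]{Dro} is $k=1$ and $C=[-\underline\pi,\overline\pi]^d$.

Let $\As$ be the set of $\Pc\otimes\Bc(\R^k)$-measurable maps $p$ with values in $C$.
Under the strategy $p$, the amounts invested are $\pi_t=p_t(\Delta G_t)$. They equal
$p_t(0)$ except at finitely many times. The wealth is therefore $x+X^p$, where $x$ is
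the initial capital and the gain is
\[
X^p_t=\int_0^tp_s(0)\cdot(\tilde\kappa\,ds+\sigma\,dW_s)
+\int_0^t\!\int_Ep_s(\gamma(e))\cdot\eta(e)\,N(ds,de).
\]
With $\theta=\sigma^{-1}\tilde\kappa$, and omitting the variable $e$, this reads
\begin{equation}\label{eq:X}
dX^p_t=\beta(p_t)\,dt+\sigma p_t(0)\cdot dW_t+\int_Ep_t(\gamma)\cdot\eta\,\Nt(dt,de),
\qquad X^p_0=0,
\end{equation}
where $\beta(q)=\sigma q(0)\cdot\theta+\int_Eq(\gamma)\cdot\eta\,d\nu$. From now on
\emph{$\theta\in\R^d$ is arbitrary and $X^p$ is defined by \eqref{eq:X}}; the reason
is given in Remark~\ref{rem:theta}. We fix $c$ such that $|\beta(q)|\le c$ for all
Borel $q:\R^k\to C$.

For every $p\in\As$ and $r>0$,
\begin{equation}\label{eq:mom}
\E\Big[\sup_{t\le T}\ee^{r|X^p_t|}\Big]<\infty .
\end{equation}
Indeed, $|X^p_t|\le|I_t|+c'(1+N([0,T]\times E))$ for a constant $c'$ and a continuous
martingale $I$ with $\langle I\rangle_T$ bounded. Both $\sup_t|I_t|$ and the Poisson
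variable have all exponential moments.

\subsection{The utility maximization problem and related BSDE}

Let $\lambda>0$, $U_\lambda(x)=-\ee^{-\lambda x}$, and let $F$ be a bounded
$\Fc_T$-measurable claim. The value function is
\[
V_{\mathrm{sgn}}(x)=\sup_{p\in\As}\E\big[U_\lambda(x+X^p_T-F)\big]
=-\ee^{-\lambda x}\inf_{p\in\As}J(p),
\qquad J(p)=\E\big[\ee^{\lambda(F-X^p_T)}\big].
\]
Put $h_\lambda(y)=(\ee^{\lambda y}-1-\lambda y)/\lambda\ge0$. For $z\in\R^d$, a
bounded Borel $u:E\to\R$ and $v\in C$, let
\begin{align*}
\varphi(0,z,u,v)&=\frac\lambda2|z-\sigma v|_\Sigma^2-\sigma v\cdot\theta
+\int_{\{\gamma=0\}}\big[h_\lambda(u-v\cdot\eta)-v\cdot\eta\big]\,d\nu,\\
\varphi(g,z,u,v)&=\int_E\big[h_\lambda(u-v\cdot\eta)-v\cdot\eta\big]\,K(g,de),
\qquad g\ne0 .
\end{align*}
The driver is
\begin{equation}\label{eq:f}
f(z,u)=\min_{v\in C}\varphi(0,z,u,v)
+\int_{\{g\neq0\}}\min_{v\in C}\varphi(g,z,u,v)\,\mu(dg),
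\end{equation}
and the BSDE with jumps (BSDEJ) is
\begin{equation}\label{eq:BSDE}
Y_t=F+\int_t^Tf(Z_s,U_s)\,ds-\int_t^TZ_s\cdot dW_s
-\int_t^T\!\int_EU_s(e)\,\Nt(ds,de),\qquad t\in[0,T].
\end{equation}
Solutions are sought in $S^\infty\times L^2(W)\times L^2(\Nt)$. For a solution,
$U_t(e)=\Delta Y_t$ at the atoms of $N$, so $|U|\le2\|Y\|_\infty$ a.e.\ by
\eqref{eq:atoms}, as noted in \cite{Mor}. We always take a bounded version of $U$.

\begin{Remark}\label{rem:theta}
Formula \eqref{eq:f} is the driver (3.19) of \cite{Dro}, because with $w=\sigma v-z$,
\[
\frac\lambda2\Big[\sum_i\Big(w^i-\frac{\theta_i}\lambda\Big)^2
+\sum_{i\ne j}\rho_{ij}w^iw^j\Big]-z\cdot\theta-\frac{|\theta|^2}{2\lambda}
=\frac\lambda2|w|_\Sigma^2-\sigma v\cdot\theta .
\]
It is printed there with $\theta=\sigma^{-1}\kappa$, whereas the wealth dynamics give
$\theta=\sigma^{-1}\tilde\kappa$. Since our $\theta$ is arbitrary, existence and
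uniqueness are proved for both equations. For the value of the investment problem,
the second choice is the correct one. Take for instance $d=1$, $\kappa=0$, $\eta=1$,
$\gamma=0$, $F=0$ and $\nu\ne0$. Every wealth process is a martingale, so the value is
$U_\lambda(x)$. But $\theta=0$ gives $\varphi(0,0,0,v)=-\nu(E)v+O(v^2)$, hence
$Y_0=Tf(0,0)<0$ for $C=[-\underline\pi,\overline\pi]$.
\end{Remark}

For a Borel map $q:\R^k\to C$, define
\begin{align}
H(z,u,q)&=\frac\lambda2|z-\sigma q(0)|_\Sigma^2
+\int_Eh_\lambda\big(u-q(\gamma)\cdot\eta\big)\,d\nu-\beta(q)\label{eq:H}\\
&=\varphi(0,z,u,q(0))+\int_{\{g\ne0\}}\varphi(g,z,u,q(g))\,\mu(dg),\label{eq:H2}
\end{align}
the second equality being \eqref{eq:disint}. The driver is the minimum of $H$ over
$q$.

\begin{Lemma}\label{lem:select}
There is a Borel map $p^*:\R^k\times\R^d\times L^2(\nu)\to C$ such that, for all $z$,
all bounded Borel $u$ and all Borel $q:\R^k\to C$,
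\[
f(z,u)=H\big(z,u,p^*(\cdot,z,u)\big)\le H(z,u,q).
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:f} and \eqref{eq:H2}, we only have to minimize $\varphi$ measurably.
Since $K(g,\cdot)$ may charge $\nu$-null sets, we first choose a representative
$\bar u$ of $u$. Let $(w_j)$ be a sequence of Borel functions dense in $L^2(\nu)$,
and let $u_n$ be the first $w_j$ with $\|u-w_j\|_{L^2(\nu)}<2^{-n}$, so that
$u_n\to u$ $\nu$-a.e. Let $\bar u$ be $\limsup_nu_n$ truncated at
$\pm\|u\|_{L^\infty(\nu)}$ if this norm is finite, and $\bar u=0$ otherwise. This
norm is lower semicontinuous on $L^2(\nu)$, so $(u,e)\mapsto\bar u(e)$ is Borel.

Now $\varphi(g,z,\bar u,v)$ is Borel in $(g,z,u)$ and continuous in $v$, and (C)
gives a Borel minimizer $p^*(g,z,u)$. If $u$ is bounded, then $\bar u=u$ $\nu$-a.e.,
so $\varphi(g,z,\bar u,\cdot)=\varphi(g,z,u,\cdot)$ for $g=0$ and, by
\eqref{eq:disint}, for $\mu$-a.e.\ $g$.
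\end{proof}

If $U$ is bounded and $\Pc\otimes\Ec$-measurable, then $(U_t)$ is a predictable
process in the separable space $L^2(\nu)$, by Fubini's theorem. So for predictable
$Z$, the strategy $p^*(\cdot,Z_t,U_t)$ belongs to $\As$.

The next identity serves for optimality, uniqueness and existence alike.

\begin{Lemma}\label{lem:ito}
Let $Y\in S^\infty$ satisfy
\begin{equation}\label{eq:dY}
dY_t=-a_t\,dt+Z_t\cdot dW_t+\int_EU_t(e)\,\Nt(dt,de),
\end{equation}
where $a$ and $Z$ are predictable, $\int_0^T(|a_t|+|Z_t|^2)\,dt<\infty$ a.s., and $U$
is bounded and $\Pc\otimes\Ec$-measurable. For $p\in\As$, put
\[
R_t=\ee^{\lambda(Y_t-X^p_t)},\qquad D_t=H(Z_t,U_t,p_t)-a_t .
\]
If $D\ge0$, or if $D\le0$, then $L=R-\lambda\int_0^\cdot R_sD_s\,ds$ is a martingale.
\end{Lemma}

\begin{proof}
By It\^o's formula, \eqref{eq:X} and \eqref{eq:H},
\[
\frac{dR_t}{R_{t-}}=\lambda D_t\,dt+\lambda\big(Z_t-\sigma p_t(0)\big)\cdot dW_t
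+\int_E\big(\ee^{\lambda(U_t-p_t(\gamma)\cdot\eta)}-1\big)\,\Nt(dt,de).
\]
So $L$ is a local martingale; let $(\tau_n)$ localize it. By \eqref{eq:mom},
$\sup_tR_t$ is integrable. As $D$ has constant sign,
\[
\lambda\,\E\int_0^{\tau_n}R_s|D_s|\,ds=\big|\E[R_{\tau_n}-R_0]\big|\le\E\sup_tR_t .
\]
By monotone convergence $\int_0^TR_s|D_s|\,ds$ is integrable. Hence so is
$\sup_t|L_t|$, and $L$ is a martingale.
\end{proof}

\subsection{Characterization of the optimal strategies}

\begin{Theorem}\label{thm:verif}
Let $(Y,Z,U)\in S^\infty\times L^2(W)\times L^2(\Nt)$ solve \eqref{eq:BSDE}, and let
$p^*$ be the Borel map of Lemma~\ref{lem:select}. For all $t\in[0,T]$ and $p\in\As$,
\begin{equation}\label{eq:verif}
\ee^{\lambda Y_t}\le\E\big[\ee^{\lambda(F-X^p_T+X^p_t)}\,\big|\,\Fc_t\big],
\end{equation}
with equality for $p_s=p^*(\cdot,Z_s,U_s)$. In particular
$V_{\mathrm{sgn}}(x)=U_\lambda(x-Y_0)$, and $\pi^*_t=p^*(\Delta G_t,Z_t,U_t)$ is
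optimal.
\end{Theorem}

\begin{proof}
Apply Lemma~\ref{lem:ito} with $a=f(Z,U)$. By Lemma~\ref{lem:select}, $D\ge0$ for
every $p$, so $R$ is a submartingale. This gives \eqref{eq:verif}. For
$p_s=p^*(\cdot,Z_s,U_s)$ we have $D=0$, so $R$ is a martingale and equality holds. At
$t=0$ we get $\ee^{\lambda Y_0}=\min J$.
\end{proof}

\subsection{Existence and uniqueness of the solution to the BSDEJ}

\begin{Theorem}\label{thm:main}
For every bounded $\Fc_T$-measurable $F$, equation \eqref{eq:BSDE} has exactly one
solution $(Y,Z,U)$ in $S^\infty\times L^2(W)\times L^2(\Nt)$.
\end{Theorem}

\begin{proof}
\textbf{1. An optimal strategy.} View $\As$ in the Hilbert space $\mathbb H$ of
$\Pc\otimes\Bc(\R^k)$-measurable $\R^d$-valued maps that are square integrable for
$\P\otimes dt\otimes(\delta_0+\mu)$. It is nonempty, closed, bounded and convex. By
\eqref{eq:X}, the It\^o isometry and the Cauchy--Schwarz inequality,
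$p\mapsto X^p_T$ is a bounded linear map from $\mathbb H$ to $L^2(\P)$. Hence $J$ is
convex, and it is lower semicontinuous by Fatou's lemma along a.s.\ convergent
subsequences. It is finite on $\As$ by \eqref{eq:mom}. By (B), it has a minimizer
$\hat p\in\As$. Put
\[
\hat X=X^{\hat p},\qquad
M_t=\E\big[\ee^{\lambda(F-\hat X_T)}\,\big|\,\Fc_t\big],\qquad
Y_t=\hat X_t+\frac1\lambda\log M_t .
\]
The c\`adl\`ag martingale $M$ is square integrable by \eqref{eq:mom}, and
$\inf_tM_t>0$ a.s.\ because $M_T>0$. Thus $Y$ is c\`adl\`ag, $Y_T=F$ and
$\ee^{\lambda Y_0}=J(\hat p)$.

\medskip\noindent
\textbf{2. $Y$ is bounded.} Fix $t$. Jensen's inequality and $|\beta|\le c$ give
\[
Y_t\ge\E[F-\hat X_T+\hat X_t\mid\Fc_t]\ge-\|F\|_\infty-cT .
\]
Let $A=\{Y_t>\|F\|_\infty\}$, and let $p_s=(1-\mathbf 1_A\mathbf 1_{\{s>t\}})\hat p_s$
be the strategy that stops trading at time $t$ on $A$. Since $\hat p$ is optimal and
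$\E[\mathbf 1_AM_T]=\E[\mathbf 1_AM_t]$,
\[
0\le J(p)-J(\hat p)
=\E\big[\mathbf 1_A\,\ee^{-\lambda\hat X_t}\big(\ee^{\lambda F}-\ee^{\lambda Y_t}\big)\big].
\]
The integrand is strictly negative on $A$, so $\P(A)=0$. By right continuity,
$Y\in S^\infty$.

\medskip\noindent
\textbf{3. The processes $Z$ and $U$.} Apply (A) to $M$ and divide the integrands by
$M_-$. This gives
\[
dM_t=M_{t-}\Big(\alpha_t\cdot dW_t+\int_E\psi_t(e)\,\Nt(dt,de)\Big),
\qquad\int_0^T|\alpha_t|^2dt<\infty\ \text{ a.s.}
\]
At an atom $(t,e)$ of $N$ we have
$1+\psi_t(e)=M_t/M_{t-}=\ee^{\lambda(\Delta Y_t-\Delta\hat X_t)}$, and the jumps of
$Y$ and $\hat X$ are bounded. By \eqref{eq:atoms}, after changing $\psi$ on a null
set, $\log(1+\psi)$ is well defined and bounded. Set
\[
Z_t=\sigma\hat p_t(0)+\frac{\alpha_t}\lambda,\qquad
U_t=\hat p_t(\gamma)\cdot\eta+\frac1\lambda\log(1+\psi_t).
\]
Then $U$ is bounded, hence in $L^2(\Nt)$. By It\^o's formula,
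\[
d\log M_t=\alpha_t\cdot dW_t+\int_E\log(1+\psi_t)\,\Nt(dt,de)
-\Big(\frac12|\alpha_t|_\Sigma^2+\int_E\big[\psi_t-\log(1+\psi_t)\big]d\nu\Big)dt ,
\]
and $\psi_t-\log(1+\psi_t)=\lambda h_\lambda(U_t-\hat p_t(\gamma)\cdot\eta)$. Dividing
by $\lambda$ and adding \eqref{eq:X}, we see that $Y$ satisfies \eqref{eq:dY} with
\[
a_t=H(Z_t,U_t,\hat p_t)\ \ge\ \frac1{2\lambda}|\alpha_t|_\Sigma^2-c .
\]
Take expectations in \eqref{eq:dY} at
$\tau_n=T\wedge\inf\{t:\int_0^t|Z_s|^2ds\ge n\}$ to get
\[
\frac1{2\lambda}\,\E\int_0^{\tau_n}|\alpha_t|_\Sigma^2\,dt
\le\E[Y_0-Y_{\tau_n}]+cT\le2\|Y\|_\infty+cT .
\]
Since $\Sigma$ is nonsingular, letting $n\to\infty$ gives $Z\in L^2(W)$.

\medskip\noindent
\textbf{4. The drift is the driver.} Apply Lemma~\ref{lem:ito} to
$p_t=p^*(\cdot,Z_t,U_t)$. By Lemma~\ref{lem:select},
\[
D_t=f(Z_t,U_t)-H(Z_t,U_t,\hat p_t)\le0 .
\]
We have $\E[R_T]=J(p)$ and $R_0=J(\hat p)$, so the optimality of $\hat p$ yields
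\[
0\le J(p)-J(\hat p)=\lambda\,\E\int_0^TR_tD_t\,dt .
\]
As $R>0$, this forces $D=0$ a.e. Thus $a=f(Z,U)$ a.e., and $(Y,Z,U)$ solves
\eqref{eq:BSDE}.

\medskip\noindent
\textbf{5. Uniqueness.} Let $(Y',Z',U')$ be another solution. By
Theorem~\ref{thm:verif}, $\ee^{\lambda Y_t}$ and $\ee^{\lambda Y'_t}$ are both the
least element of the family of right-hand sides of \eqref{eq:verif}. So $Y=Y'$.
Subtracting the two equations shows that the martingale
$\int_0^\cdot(Z-Z')\cdot dW+\int_0^\cdot\!\int_E(U-U')\,d\Nt$ is continuous and of
finite variation, hence zero. The It\^o isometry gives $Z=Z'$ and $U=U'$.
\end{proof}

\section{Individual jump signals}\label{sec:idio}

In \cite[Section 5]{Dro}, asset $i$ is driven by its own Poisson measure $N^i$, with
finite mark intensity $\nu_i$, and has its own signal
$G^i=\int_0^\cdot\!\int_E\gamma_i\,d\Nt^i$. The $N^i$ are independent,
$C=[-\underline\pi,\overline\pi]^d$, and strategies have the form
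$\pi^i_t=q^i_t(\Delta G^i_t)$. Following that paper, merge the $N^i$ into one Poisson
measure with marks in $\{1,\dots,d\}\times E$. With $(b_i)$ the canonical basis of
$\R^d$, take $k=d$ and
\[
\nu(\{i\}\times de)=\nu_i(de),\qquad\gamma(i,e)=\gamma_i(e)\,b_i,\qquad
\eta(i,e)=\eta_i(e)\,b_i .
\]
For $p\in\As$, the gain $X^p$ is that of the individual strategy
$q^i_t(y)=p^i_t(yb_i)$, $y\in\R$. Conversely, every individual strategy arises in
this way, from $p^i_t(g)=q^i_t(g_i)$. Both passages respect the constraint because
$C$ is a product. The two problems thus have the same gains, and
Theorems~\ref{thm:verif} and~\ref{thm:main} apply with $U^i=U(i,\cdot)$. The BSDEJ
has a unique solution in $S^\infty\times L^2(W)\times\prod_iL^2(\Nt^i)$, the value is
$U_\lambda(x-Y_0)$, and an optimal position in asset $i$ is the $i$-th coordinate of
$p^*(\Delta G^i_t\,b_i,Z_t,U_t)$.

The driver printed in \cite[Section 5]{Dro} has $\sum_jv^j\eta_j(e)$ in place of
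$v^i\eta_i(e)$ in the terms attached to $N^i$. It corresponds to
$\eta(i,e)=(\eta_1(e),\dots,\eta_d(e))$, so Theorem~\ref{thm:main} gives existence
and uniqueness for that equation too.

\section*{Conclusion}

We have reproved the exponential utility theorems of \cite{Dro}, for common and for
individual signals, by reading the solution of the BSDEJ off an optimal strategy. The
correlation matrix needs no separate treatment, and in Section~\ref{sec:exp} the cube
may be replaced by any compact convex set containing the origin. Convexity enters
only through the existence of $\hat p$. The power and logarithmic problems of
\cite{Dro}, whose drivers are already Lipschitz, have not been considered here.

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{ADK}
L.~Abbas Turki, S.~B. Dro and I.~Kharroubi.
Portfolio exponential utility maximization with jump signals.
arXiv:2604.09109, 2026.

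\bibitem{AB}
C.~D. Aliprantis and K.~C. Border.
{\em Infinite Dimensional Analysis: A Hitchhiker's Guide}, 3rd edition.
Springer, 2006.

\bibitem{BK}
P.~Bank and L.~K\"orber.
Merton's optimal investment problem with jump signals.
arXiv:2109.13787, 2021.

\bibitem{Bre}
H.~Brezis.
{\em Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
Springer, 2011.

\bibitem{Dro}
S.~B. Dro.
Multi-asset utility maximization with jump signals.
arXiv:2607.28051, 2026.

\bibitem{How}
R.~A. Howard.
{\em Dynamic Programming and Markov Processes}.
MIT Press, 1960.

\bibitem{HIM}
Y.~Hu, P.~Imkeller and M.~M\"uller.
Utility maximization in incomplete markets.
{\em Ann. Appl. Probab.}, 15(3):1691--1712, 2005.

\bibitem{JS}
J.~Jacod and A.~N. Shiryaev.
{\em Limit Theorems for Stochastic Processes}, 2nd edition.
Springer, 2003.

\bibitem{Kob}
M.~Kobylanski.
Backward stochastic differential equations and partial differential equations with
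quadratic growth.
{\em Ann. Probab.}, 28(2):558--602, 2000.

\bibitem{LQ}
T.~Lim and M.-C. Quenez.
Exponential utility maximization in an incomplete market with defaults.
{\em Electron. J. Probab.}, 16:1434--1464, 2011.
Statement numbers refer to the preprint arXiv:0811.4715.

\bibitem{MS}
M.~Mania and M.~Schweizer.
Dynamic exponential utility indifference valuation.
{\em Ann. Appl. Probab.}, 15(3):2113--2143, 2005.

\bibitem{Mor}
M.-A. Morlais.
Utility maximization in a jump market model.
{\em Stochastics}, 81(1):1--27, 2009. arXiv:math/0612181.

\bibitem{Nutz}
M.~Nutz.
The Bellman equation for power utility maximization with semimartingales.
{\em Ann. Appl. Probab.}, 22(1):363--406, 2012.

\bibitem{REK}
R.~Rouge and N.~El Karoui.
Pricing via utility maximization and entropy.
{\em Math. Finance}, 10(2):259--276, 2000.

\bibitem{Roy}
M.~Royer.
Backward stochastic differential equations with jumps and related non-linear
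expectations.
{\em Stochastic Process. Appl.}, 116(10):1358--1376, 2006.

\bibitem{TL}
S.~Tang and X.~Li.
Necessary conditions for optimal control of stochastic systems with random jumps.
{\em SIAM J. Control Optim.}, 32(5):1447--1475, 1994.

\end{thebibliography}

\end{document}
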